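# The Effective Missing Rate: Difference-in-Differences with Unrestricted Sample Selection in Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a difference-in-differences (DiD) design determines the overall average treatment effect on the treated (ATT) if nothing is assumed about sample selection. Each period may contain many dates. We maintain no anticipation, parallel trends, and a model in which latent outcomes are a bounded component with at most $r$ factors plus a sub-Gaussian vector of shocks. The answer depends on an *effective missing rate* $\rho$, defined from the distribution of observed selection histories. For every panel length, the width of the identified set is at most a constant times $\sqrt\rho$. If the outcome restrictions hold with slack, including one unused factor, it is at least a constant times $\rho$. Neither exponent can be improved. At data that are missing completely at random with bounded i.i.d. shocks, the lower bound holds even if the shocks are known to be serially independent. In a stationary spell model with declining exit hazards, $\rho$ converges to the exit hazard at long tenure, however large the share of missing outcomes. We also give a version for two-way fixed effects when some units are always observed, and finite-sample confidence intervals given the model constants.

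## 1 Introduction

Panels used for policy evaluation often record outcomes at many dates and lose many of them. Wages are missing in months without work, and performance is missing in weeks of absence. Whether an outcome is recorded may depend on its value, on treatment, and on what the unit knows about its future. This paper asks what such a panel reveals about the average effect on all treated units when none of these channels is excluded.

Rathnayake, Negi, Bartalotti and Zhao (2024) show that DiD on the observed units is biased under endogenous selection. They adapt the trimming of Lee (2009) to bound the ATT of always-observed units, assuming that treatment is ignorable for potential selection, with or without monotonicity. Their bounds on the overall ATT also need mean dominance and support restrictions, and are wide in both of their applications. Their multi-period extension compares two dates at a time. We use the whole history and drop all assumptions on selection. In exchange, we assume that latent outcomes consist of a bounded factor component and weakly dependent, light-tailed shocks.

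The starting point is simple. Selection can shift the mean of one shock a great deal. It can shift the average of $\ell$ shocks by a fixed amount only on an event whose probability is exponentially small in $\ell$. A long balanced subpanel that is not exponentially rare is therefore nearly free of selection on shocks. We show that the availability of such subpanels, across units and dates, decides whether the overall ATT can be learned.

The first contribution is a two-sided bound on the width of the identified set (Theorem 1). The effective missing rate $\rho$ measures how quickly balanced subpanels must lose units as dates are added. The width is at most of order $\sqrt\rho$. It is at least of order $\rho$ whenever the outcome restrictions have slack. The constants do not depend on the panel length or on the selection process. Under these conditions, the set shrinks to a point if and only if $\rho\to0$.

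The second contribution is to show that exact serial independence does not remove the obstruction (Theorem 2). Suppose the data are missing completely at random, with bounded i.i.d. shocks. Using one more factor, we construct a model with serially independent shocks that gives exactly the same distribution of observables and an ATT that differs by a multiple of $\rho$. The tool is a coupling of two different product measures that agree at every observed date (Lemma 2).

The third contribution is to evaluate the criterion. Theorem 3 computes the limit of $\rho$ when selection is stationary and weakly mixing given a latent type. With a constant exit hazard, the limit is positive. With a hazard that declines to zero with tenure, the limit is zero, even if most outcomes are missing. Theorem 4 gives the corresponding criterion under two-way fixed effects when a positive share of units is observed throughout, which covers permanent attrition. Theorem 5 gives finite-sample confidence intervals that adapt to $\rho$.

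The paper adds to the literature on DiD with missing outcomes. Shin (2024) and Viviens (2025) also bound effects for always-observed units. Point identification of the overall effect has been obtained from instruments (Shin, 2024), shadow variables (Li and Mu, 2026), or stability of unobservables within response groups (Ghanem et al., 2024). Kyriazidou (1997) and Honoré and Hu (2020) work with a selection equation. In long panels, Czarnowske and Stammann (2026) let selection respond to past outcomes but exclude selection that shifts the mean of the current shock. Chernozhukov et al. (2013) obtain bounds that shrink with panel length under time homogeneity. We know of no earlier necessary and sufficient condition for the overall ATT that leaves selection unrestricted.

The closest characterization is that of Chatterjee (2020), who determines which observation patterns allow stable recovery of a bounded low-rank matrix. Independent nonresponse at a fixed rate satisfies his condition. It fails ours, because our pattern may depend on the noise. Ma et al. (2024) characterize by duality the observed laws that a given latent law can generate. Russo and Zou (2020) bound selection bias by information measures, and Lemma 1 uses their type of inequality. Section 7 shows that small entropy of the selection history is not necessary for identification.

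Our lower bounds draw on probabilistic combinatorics. The inequality defining $\rho$ is the spread condition of Talagrand (2010). Building on Li (2026), Fang and Wang (2026) prove that a thinned spread set is stochastically dominated by a product measure. We use the second-moment proof of that result presented by Park and Talagrand (2026). We combine it with the shifting argument of Alon (1983) and Frankl (1983) to pass from domination to exact agreement, which observational equivalence requires. Our upper bound uses the device of conditioning on a maximizing core, familiar from Alweiss et al. (2021).

Section 2 sets up the model, and Section 3 studies DiD on balanced subpanels. Section 4 contains the main results. Section 5 treats stationary selection and two-way fixed effects. Section 6 covers inference, Section 7 gives examples, and Section 8 concludes. Appendix A contains the proofs.

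## 2 Model Framework

There are two periods, $j=0,1$, and period $j$ consists of $T_j\ge1$ dates. Units with $D=1$ are treated in period 1, and nobody is treated in period 0. At date $t$, a unit has latent potential outcomes $Y_t^*(d)$ and potential selection indicators $S_t(d)$, for $d=0,1$. Write $Y_t^*=Y_t^*(D)$ and $S_t=S_t(D)$. The data consist of $D$ and of $(S_t,S_tY_t^*)$ at every date.

Let $\bar Y_j^*(d)$ be the average of $Y_t^*(d)$ over period $j$. The target is the overall ATT,

$$\tau=\mathbb E[\bar Y_1^*(1)-\bar Y_1^*(0)\mid D=1].$$

**Assumption 1 (No anticipation in outcomes).** $Y_t^*(1)=Y_t^*(0)$ at every date of period 0.

**Assumption 2 (Parallel trends in the population).** $0<\mathbb P(D=1)<1$, and $\mathbb E[\bar Y_1^*(0)-\bar Y_0^*(0)\mid D=d]$ does not depend on $d$.

Unlike Rathnayake et al. (2024), we do not impose parallel trends within latent selection groups. Call a pair $c=(d,j)$ a *cell*, and let $\mu_{dj}=\mathbb E[\bar Y_j^*(d)\mid D=d]$. Then

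$$\tau=\mu_{11}-\mu_{10}-\mu_{01}+\mu_{00}.\tag{1}$$

When discussing one cell we drop its label and condition on its group. Its dates are $[T]=\{1,\dots,T\}$, its latent outcome vector is $Y^*\in\mathbb R^T$, and its set of observed dates is $S\subseteq[T]$.

Write $|x|$ for the Euclidean norm of a vector and $\bar x$ for the average of its coordinates. A random vector $X$ is *$s$-sub-Gaussian* if $\mathbb Ee^{\langle x,X\rangle}\le e^{s^2|x|^2/2}$ for all $x$. Such a vector has mean zero.

**Assumption 3 (Factors and transitory shocks).** In each cell, $Y^*=H+\varepsilon$, where:

(a) $H$ takes values in an unknown nonrandom subspace of dimension at most $r$, and $|H_t|\le B$ for all $t$;

(b) $\varepsilon$ is $\sigma$-sub-Gaussian.

Part (a) allows unit effects, arbitrary time effects, interactive effects, and treatment effects that vary over units and dates. Part (b) covers bounded martingale differences and stationary Gaussian shocks with bounded spectral density, with $\sigma$ independent of $T$. It excludes unit-specific random walks as $T$ grows. The two components need not be independent.

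We make no assumption on $S_t(0)$ or $S_t(1)$. Selection may depend on $D$, on $H$, and on past, current and future shocks. Outcomes may also be missing before treatment.

Fix $(r,B,\sigma)$. A *completion* of a cell is a law of $(H,\varepsilon,S)$ that satisfies Assumption 3 and reproduces the cell's observed distribution. Let $W_c$ be the diameter of the set of values of $\mu_c$ over all completions. Let $W$ be the diameter, or width, of the identified set for $\tau$.

Any four completions can be combined. Draw each cell's latent variables from their conditional law given its observed data, and choose the treated group's counterfactual to satisfy Assumption 2. Hence (1) gives

$$W=\sum_cW_c.\tag{2}$$

## 3 What does DiD on balanced subpanels identify?

Divide the dates of a cell into $m$ blocks $A_1,\dots,A_m$ of equal length $\ell$, and suppose $p_b=\mathbb P(A_b\subseteq S)>0$ for each $b$. Within each block, keep the units that are observed throughout it:

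$$\mu^{(\ell)}=\frac1m\sum_{b=1}^m\mathbb E\Big[\frac1\ell\sum_{t\in A_b}Y_t^*\ \Big|\ A_b\subseteq S\Big].$$

Substituting these identified quantities into (1) gives a DiD estimand. Let $\Lambda$ be the largest eigenvalue of the covariance matrix of $(\mathbf 1\{A_b\subseteq S\}/p_b)_{b\le m}$.

**Lemma 1 (Bias on balanced subpanels).** Under Assumption 3,

$$|\mu^{(\ell)}-\mu|\le\frac\sigma m\sum_{b=1}^m\sqrt{\frac{2\log(1/p_b)}{\ell}}+B\sqrt{\frac{r\Lambda}{m}}.$$

See Appendix A.1 for the proof. The first term bounds selection on shocks. It depends on the rate at which units are lost per date, and can be small even when few units remain. The second term bounds selection on the factor component. It is small when there are many blocks and membership in different blocks is weakly correlated.

Lemma 1 concerns one estimand. Other methods might use irregular sets of dates, incomplete blocks, or higher moments. We next bound what all methods can achieve.

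## 4 Identification of the Overall ATT

### 4.1 The Effective Missing Rate

A *subpopulation* is an event $V$, possibly defined with extra randomization. Only its joint law with $S$ matters below, so it can be described by the function $\varphi(S)=\mathbb P(V\mid S)$. For $k\in[0,1]^T$, call $V$ *$k$-spread* if

$$\mathbb P(V,\ A\subseteq S)\le\mathbb P(V)\prod_{t\in A}(1-k_t)\qquad\text{for all }A\subseteq[T].\tag{3}$$

Within $V$, every balanced subpanel is then at least as rare as it would be if dates were lost independently at rates $k_t$.

**Definition 1.** If $S$ has law $P$, the *effective missing rate* is

$$\rho(P)=\sup\{\mathbb P(V)\,\bar k:\ V\text{ is }k\text{-spread}\}.$$

We write $\rho_c$ for its value in cell $c$. It is identified from selection histories alone, and it satisfies

$$\frac{\mathbb P(S\ne[T])}{T}\le\rho\le\frac1T\sum_t\mathbb P(t\notin S).\tag{4}$$

The right inequality follows from (3) with $A=\{t\}$. For the left one, take $V=\{S\neq[T]\}$ and let $k_t$ be the probability, given $V$, that $t$ is the first missing date. Then $\sum_tk_t=1$ and $\mathbb P(A\subseteq S\mid V)\le1-\sum_Ak_t\le\prod_A(1-k_t)$.

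Under independent nonresponse, $\rho$ equals the share of missing outcomes. When observation is persistent, it can be far smaller. The next lemma explains why (3) matters.

**Lemma 2 (Spread selection hides a change in a product measure).** Suppose $\mathbb P(A\subseteq S)\le\prod_{t\in A}(1-k_t)$ for all $A$. Let $Z$ be uniform on $\{-1,1\}^T$ and independent of $S$. For every $\theta$ with $|\theta_t|\le k_t/2$, there is a random vector $Z'\in\{-1,1\}^T$, on an extension of the probability space, such that:

(a) its coordinates are independent, with $\mathbb EZ_t'=\theta_t$;

(b) almost surely, $Z_t'=Z_t$ for every $t\in S$.

Appendix A.2 gives the proof. The lemma places no other condition on the dependence among the selection indicators.

The condition is also necessary up to the factor 2. Given (a) and (b), let $z_t$ be the less likely value of $Z_t'$. Then

$$2^{-|A|}\,\mathbb P(A\subseteq S)=\mathbb P(A\subseteq S,\ Z_A=z_A)\le\mathbb P(Z_A'=z_A)=2^{-|A|}\prod_{t\in A}(1-|\theta_t|).$$

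### 4.2 Identification without Serial Independence

**Theorem 1 (Width of the identified set).** Suppose Assumptions 1–3 hold.

(a) There is a constant $C_r$, depending only on $r$, such that

$$W\le C_r(B+\sigma)\sum_c\sqrt{\rho_c}.$$

(b) If the true outcomes satisfy Assumption 3 with constants $(r-1,B-\delta,\sigma-\delta)$ for some $\delta>0$, then

$$W\ge\delta\sum_c\rho_c.$$

Both bounds also hold cell by cell. Along any sequence of designs that satisfy the condition in (b) with fixed $(r,B,\sigma,\delta)$,

$$W\to0\quad\Longleftrightarrow\quad\max_c\rho_c\to0.$$

The proof is in Appendix A.4. The theorem applies at each data distribution satisfying its conditions, whatever the true selection mechanism. Whether the identified set collapses can therefore be decided without looking at outcomes. Section 7.3 shows that both exponents are best possible.

For part (b), Lemma 2 provides a change in the missing outcomes of a spread subpopulation that can be written as one new factor plus shocks. The slack condition treats $r$, $B$ and $\sigma$ as conservative bounds.

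Part (a) shows that this is essentially the only source of ambiguity. If two completions disagree, their factor components differ systematically on some subpopulation. At observed dates, the shocks must offset that difference. Doing so on a large set of dates is exponentially unlikely, and this forces a large part of the subpopulation to be spread.

**Remark 1.** The proof of (a) couples any two completions of a cell so that their unit-level period averages differ by at most $C_r(B+\sigma)\sqrt\rho$ in expected absolute value. The whole distribution of these averages is thus determined to that accuracy in Wasserstein distance.

**Remark 2.** Under staggered adoption, cells are cohort–period pairs. Suppose parallel trends is imposed only for post-adoption periods, relative to one base period and a never-treated group. Any weighted average of cohort–period ATTs then has the form $\sum_c\omega_c\mu_c$. The argument for (2) gives width $\sum_c|\omega_c|W_c$, so Theorem 1 applies with these weights.

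### 4.3 Identification with Serial Independence

Assumption 3(b) is a set of inequalities. Serial independence imposes exponentially many equalities, which might be expected to determine the missing part of the distribution. They do not.

**Theorem 2 (Independent shocks do not remove the lower bound).** In a given cell, suppose that $H$, $\varepsilon$ and $S$ are mutually independent. Suppose that $H$ satisfies Assumption 3(a) with constants $(r-1,B-\sigma/2)$, and that the $\varepsilon_t$ are i.i.d. with mean zero in an interval of length $2\sigma$. Put $\gamma=\mathbb E|\varepsilon_1-\operatorname{med}(\varepsilon_1)|$.

Then every $\mu'$ with $|\mu'-\mu|<\gamma\rho/2$ is the mean of a completion $H'+\varepsilon'$ with the following property. Conditional on a latent type that determines $H'$, the shocks $\varepsilon_1',\dots,\varepsilon_T'$ are independent, have mean zero, and each lie in an interval of length $2\sigma$.

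See Appendix A.5 for the proof. At these data, a researcher who knows that shocks are serially independent still faces a width between $\gamma\rho$ and $C_r(B+\sigma)\sqrt\rho$.

**Remark 3.** In the treated post-treatment cell, the constructions in Theorems 1(b) and 2 change only $Y^*(1)$. That cell's lower bound survives any further assumption on untreated outcomes alone, such as parallel trends at every date.

## 5 Identification under Additional Structure

### 5.1 Stationary Selection

Let $\mathbf S\subseteq\mathbb Z$ be a random set of dates. Suppose that, conditional on a latent type $U$, its indicator process is stationary and weakly mixing. The type may be related to outcomes in any way. Define

$$\kappa(U)=1-\sup_{0<|A|<\infty}\mathbb P(A\subseteq\mathbf S\mid U)^{1/|A|}.$$

This is the lowest rate per date at which a balanced subpanel loses units of type $U$.

**Theorem 3 (The limiting effective missing rate).** Let $\rho_T$ be the effective missing rate of $\mathbf S\cap[T]$, and let

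$$\rho_\infty=\sup_{0\le y\le1}y\,\mathbb P(\kappa(U)\ge y).$$

Then $\rho_T\ge\rho_\infty$ for every $T$, and $\rho_T\to\rho_\infty$.

Appendix A.6 contains the proof. Under the conditions of Theorem 1(b), the cell's width therefore tends to zero if and only if $\kappa(U)=0$ almost surely.

Here the lower bound uses a constant vector $k$. The alternative completion in Theorem 1(b) then changes $H$ only by a unit effect. No unused factor is needed if the model already contains unit effects.

### 5.2 Two-Way Fixed Effects

With unknown factors, nothing links a unit's late outcomes to its early ones once it has left for good. The two-way model supplies that link.

**Assumption 4 (Two-way fixed effects).** In the cell, $H_t=a+\lambda_t$, where $a$ is random and the $\lambda_t$ are unknown constants.

A subpopulation must now be spread over almost all dates for its unit effects to be hidden. Define

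$$\rho^\circ=\sup\big\{\mathbb P(V)\,k:\ k\in[0,1],\ \ \mathbb P(A\subseteq S\mid V)\le e^{1-k|A|}\text{ for all }A\big\}.$$

Let $W^\circ$ be the cell's width over completions that also satisfy Assumption 4.

**Theorem 4 (Width under two-way fixed effects).** Suppose Assumptions 3 and 4 hold.

(a) If $p_0=\mathbb P(S=[T])>0$, then $W^\circ\le C(B+\sigma)\sqrt{\rho^\circ\log(e/p_0)}$ for a universal constant $C$.

(b) If the true outcomes satisfy these assumptions with bounds $B-\delta$ and $\sigma-\delta$, then $W^\circ\ge\delta(\rho^\circ-2/T)/(8e)$.

The proof is in Appendix A.7. If $T\to\infty$ with $B$, $\sigma$ and $\delta>0$ fixed and $p_0$ bounded away from zero, then $W^\circ\to0$ if and only if $\rho^\circ\to0$.

## 6 Estimation and Inference

Consider $n$ i.i.d. units in one cell, and treat $(r,B,\sigma)$ as given. Fix $\alpha\in(0,1)$, put $N=T+\log(1/\alpha)$, and suppose $n\ge N$.

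Let $\mathcal H$ be the set of $n\times T$ matrices $h$, of rank at most $r$ and with entries in $[-B,B]$, that fit every balanced subpanel in the following sense:

$$\sum_{t\in A}\Big(\frac1{|I|}\sum_{i\in I}(Y_{it}^*-h_{it})\Big)^2\le4\sigma^2\Big(2+\log\frac n{|I|}+\frac N{|I|}\Big)\tag{5}$$

for all nonempty $I\subseteq[n]$ and all $A\subseteq\bigcap_{i\in I}S_i$. Only observed outcomes enter (5). Let $\hat u$ be the share of units with $S_i\ne[T]$, and define

$$\hat\mu(h)=\frac1n\Big(\sum_{i:S_i=[T]}\bar Y_i^*+\sum_{i:S_i\ne[T]}\bar h_i\Big),\qquad R_n=3\sigma\sqrt{\frac{\hat u}T}+(B+\sigma)\sqrt{\frac{2\log(2/\alpha)}n}.$$

The confidence interval is

$$CI=\Big[\inf_{h\in\mathcal H}\hat\mu(h)-R_n,\ \ \sup_{h\in\mathcal H}\hat\mu(h)+R_n\Big],$$

and it is empty if $\mathcal H$ is empty.

For $\eta\in[0,1]$, define $\rho^{(\eta)}(P)$ as in Definition 1, with (3) relaxed to

$$\mathbb P(V,\ A\subseteq S)\le\max\Big\{\eta,\ \mathbb P(V)\prod_{t\in A}(1-k_t)\Big\}.\tag{6}$$

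This version ignores subpanels of mass at most $\eta$. We have $\rho^{(0)}=\rho$ and $\rho^{(\eta)}\ge\rho$. Taking any $V$ of mass $\eta$ and $k\equiv1$ also gives $\rho^{(\eta)}\ge\eta$. Let $\hat P$ be the empirical law of the $S_i$.

**Theorem 5 (Adaptive inference).** Under Assumption 3, for every selection mechanism, $\mathbb P(\mu\in CI)\ge1-3\alpha$. In every sample,

$$\operatorname{length}(CI)\le C_r'(B+\sigma)\sqrt{\rho^{(N/n)}(\hat P)},$$

where $C_r'$ depends only on $r$. For fixed $T$, $\limsup_{n\to\infty}\rho^{(N/n)}(\hat P)\le\rho(P)$ almost surely.

See Appendix A.8 for the proof. Combining the four intervals through (1) gives an interval for $\tau$ with coverage at least $1-12\alpha$.

The researcher need not know which subpanels are informative. However, (5) has exponentially many constraints, and we do not claim an efficient algorithm. Dropping constraints preserves coverage. When suitable blocks are known, Lemma 1 gives a simple estimand with an explicit bias bound.

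## 7 Illustrations

### 7.1 Employment Spells

Suppose wages are observed during employment. A spell ends at tenure $\ell$ with hazard $h_\ell$, where $1>h_1\ge h_2\ge\cdots$ with limit $h_\infty$, and spells have finite mean. A nonemployed person finds work with probability $g\in(0,1-h_1]$ at each date. Tenure, set to zero out of work, follows a stationary Markov chain. These conditions describe only the distribution of histories, and leave their dependence on wages unrestricted.

The chain is aperiodic and positive recurrent, so it is mixing. Given the past, each date is missing with probability at least $h_\infty$, so $\kappa\ge h_\infty$. The probability of $\ell$ consecutive observed dates is at least a constant times $\prod_{i<\ell}(1-h_i)$, so $\kappa\le h_\infty$. By Theorem 3,

$$\rho_T\to h_\infty.$$

Under the conditions of Theorem 1(b), the mean latent wage is identified in the limit exactly when the exit hazard vanishes with tenure.

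For a numerical example, take $h_\ell=g=0.01$. Half of all wages are missing, but $\rho_\infty=0.01$. For fixed $\ell$, $\Lambda$ stays bounded as $T$ grows, because covariances decay geometrically. The limiting bias bound in Lemma 1 is about $1.18\sigma$ for $\ell=1$ and $0.22\sigma$ for $\ell=50$.

Now take $g=1/2$, with $h_\ell=1/2$ for $\ell\le\ell_0$ and $h_\ell=2/\ell$ afterwards, where $\ell_0\ge4$. Then $\rho_T\to0$. Yet the entropy rate of the history approaches its maximum, $\log2$, as $\ell_0$ grows, since selection is a fair coin toss except at tenures above $\ell_0$. Rare long spells are enough for identification in the limit.

### 7.2 Permanent Attrition

Let $S=\{1,\dots,L\}$, where $L\in\{0,\dots,T\}$. Take $V=\{L\le T/2\}$, with $k_t=1$ for $t>T/2$ and $k_t=0$ otherwise. This gives $\rho\ge\mathbb P(L\le T/2)/2$. With an unused factor, the identified set does not collapse if a fixed share of units leaves early.

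Under two-way fixed effects the conclusion is different. Let $(V,k)$ be feasible for $\rho^\circ$, and let $\ell$ be an integer median of $L$ given $V$. Taking $A=[\ell]$ gives $k\ell\le1+\log2$, so $k(1+\ell)\le3$. Also $\mathbb P(V)/2\le\mathbb P(L\le\ell)\le(1+\ell)\,\mathbb E[1/(1+L)]$. Hence

$$\rho^\circ\le6\,\mathbb E\frac1{1+L}.$$

If a fixed share stays throughout and the other exit dates are uniform, Theorem 4 gives a width of $O(\sqrt{\log T/T})$, whatever the reason for leaving.

### 7.3 Both Exponents Are Best Possible

First, let each date be missing independently with probability $k$, so that $\rho=k$. Couple two completions as in Appendix A.4. Their outcomes at date $t$ differ by at most $(2B+|\varepsilon_t-\varepsilon_t'|)\mathbf 1\{t\notin S\}$. The sub-Gaussian tail bound gives $W_c\le C(B+\sigma)\rho\sqrt{\log(e/\rho)}$. No lower bound with an exponent below one can hold.

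Second, let $T=\ell^2$, and let each of $\ell$ blocks of length $\ell$ be wholly observed or wholly missing, independently with probability $1/2$. Put $w_b=1$ if block $b$ is observed and $w_b=-1$ otherwise.

Let $V$ be $k$-spread with mass $v>0$. Bessel's inequality gives $\sum_b\mathbb E[w_b\mid V]^2\le1/v$. Thus at most $4/v$ blocks are observed with probability below $1/4$ given $V$. On every other block, (3) gives $\sum_{t\in A_b}k_t\le\log4$. It follows that $\rho\le6/\ell$.

The vector with coordinates $X_t=w_b/\sqrt\ell$ for $t\in A_b$ is 1-sub-Gaussian. Under the slack condition, we may replace $H_t$ by $H_t\pm\delta/\sqrt\ell$ and $\varepsilon$ by $\varepsilon\mp\delta X$. No observed outcome changes. Hence $W_c\ge2\delta/\sqrt\ell\ge2\delta\sqrt{\rho/6}$, and no upper bound with an exponent above one half can hold.

## 8 Conclusion

In a bounded factor model with sub-Gaussian shocks, DiD can determine the overall ATT in the limit without instruments, monotonicity or ignorable selection. When the outcome restrictions have slack, it does so exactly when the effective missing rate vanishes in every cell. This condition concerns only the distribution of observed histories, and it can hold when most outcomes are missing.

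The results bound the width of the identified set and do not give its endpoints. The constant $C_r$ from our proof grows rapidly with $r$. For applications, the explicit bound in Lemma 1 is likely to be more useful numerically.

## References

Alon, N. (1983): "On the Density of Sets of Vectors," *Discrete Mathematics*, 46, 199–202.

Alweiss, R., S. Lovett, K. Wu, and J. Zhang (2021): "Improved Bounds for the Sunflower Lemma," *Annals of Mathematics*, 194, 795–815.

Chatterjee, S. (2020): "A Deterministic Theory of Low Rank Matrix Completion," *IEEE Transactions on Information Theory*, 66; arXiv:1910.01079.

Chernozhukov, V., I. Fernández-Val, J. Hahn, and W. Newey (2013): "Average and Quantile Effects in Nonseparable Panel Models," *Econometrica*, 81, 535–580.

Czarnowske, D., and A. Stammann (2026): "Inference for Fixed Effects Estimators when Panels are Unbalanced," arXiv:2607.10246.

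Fang, X., and T. Wang (2026): "A Note on a Result of Chen Li: the Thinning Problem via the Kernel Method," arXiv:2609.18458.

Frankl, P. (1983): "On the Trace of Finite Sets," *Journal of Combinatorial Theory, Series A*, 34, 41–45.

Ghanem, D., S. Hirshleifer, D. Kédagni, and K. Ortiz-Becerra (2024): "Correcting Attrition Bias Using Changes-in-Changes," *Journal of Econometrics*, 241.

Honoré, B. E., and L. Hu (2020): "Selection without Exclusion," *Econometrica*, 88, 1007–1029.

Kyriazidou, E. (1997): "Estimation of a Panel Data Sample Selection Model," *Econometrica*, 65, 1335–1364.

Lee, D. S. (2009): "Training, Wages, and Sample Selection: Estimating Sharp Bounds on Treatment Effects," *Review of Economic Studies*, 76, 1071–1102.

Li, C. (2026): "On $p$-Spread Measures," arXiv:2609.08967.

Li, J., and D. Mu (2026): "Semiparametric Difference-in-Differences Estimation with Missing Not at Random Data: A Shadow Variable Approach," arXiv:2606.08474.

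Ma, T., K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth (2024): "Estimation beyond Missing (Completely) at Random," arXiv:2410.10704.

Park, J., and M. Talagrand (2026): "AI's Solution of Conjecture 9.1," arXiv:2609.33644.

Rathnayake, G., A. Negi, O. Bartalotti, and X. Zhao (2024): "Difference-in-Differences with Sample Selection," arXiv:2411.09221.

Russo, D., and J. Zou (2020): "How Much Does Your Data Exploration Overfit? Controlling Bias via Information Usage," *IEEE Transactions on Information Theory*, 66, 302–323.

Shin, S. (2024): "Difference-in-Differences Design with Outcomes Missing Not at Random," working paper.

Strassen, V. (1965): "The Existence of Probability Measures with Given Marginals," *Annals of Mathematical Statistics*, 36, 423–439.

Talagrand, M. (2010): "Are Many Small Sets Explicitly Small?" *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 13–36.

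Viviens, J. (2025): "Difference-in-Differences and Changes-in-Changes with Sample Selection," working paper.

## Appendix A: Proofs of Results

We use four standard facts. Let $X\in\mathbb R^T$ be $s$-sub-Gaussian.

- **(F1)** If $X'$ is $s'$-sub-Gaussian, then $X+X'$ is $(s+s')$-sub-Gaussian under any dependence. This follows from Hölder's inequality.
- **(F2)** For $x\neq0$ and $y\ge0$, $\mathbb P(\langle x,X\rangle\ge y)\le e^{-y^2/(2s^2|x|^2)}$. Also $\mathbb E\langle x,X\rangle^2\le s^2|x|^2$.
- **(F3)** Independent centered coordinates, each in an interval of length $2s$, form an $s$-sub-Gaussian vector. This is Hoeffding's lemma.
- **(F4)** For $y\ge0$, $\mathbb P(|X|^2>4s^2(T+y))\le e^{-y}$. Indeed, for an independent standard normal vector $G$, we have $\mathbb Ee^{|X|^2/(4s^2)}=\mathbb Ee^{\langle G,X\rangle/(\sqrt2s)}\le\mathbb Ee^{|G|^2/4}=2^{T/2}$.

### A.1 Proof of Lemma 1

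Let $\tilde H_b$ and $\tilde\varepsilon_b$ be averages over block $b$, and put $w_b=\mathbf 1\{A_b\subseteq S\}/p_b-1$. Then

$$\mu^{(\ell)}-\mu=\frac1m\sum_b\mathbb E[\tilde\varepsilon_b\mid A_b\subseteq S]+\frac1m\mathbb E\langle w,\tilde H\rangle.$$

By Jensen's inequality, $x\,\mathbb E[\tilde\varepsilon_b\mid A_b\subseteq S]\le\log(1/p_b)+x^2\sigma^2/(2\ell)$ for every real $x$. Optimizing over $x$ gives the first term of the bound.

The vector $\tilde H$ has norm at most $B\sqrt m$ and lies in a subspace of dimension at most $r$. If $\Pi$ is the orthogonal projection on that subspace, then $\mathbb E|\Pi w|^2\le r\Lambda$. The Cauchy–Schwarz inequality gives the second term. ∎

### A.2 Proof of Lemma 2

Relabel the two values of each coordinate as 0 and 1, so that the required law $\nu$ of $Z'$ gives the value 1 probability $\pi_t=(1-|\theta_t|)/2\in[1/4,1/2]$. The vector $Z$ remains uniform. Put $q_t=\pi_t/(1-\pi_t)$. Since $q_t\ge1-2|\theta_t|\ge1-k_t$,

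$$\mathbb P(A\subseteq S)\le\prod_{t\in A}q_t.\tag{A.1}$$

For $\mathcal F\subseteq\{0,1\}^T$ and $s\subseteq[T]$, let $\mathcal F_s$ be the projection of $\mathcal F$ on the coordinates in $s$. The finite form of Strassen's (1965) theorem states that two laws have a coupling supported on a relation if and only if each set has at most the mass of the set of points related to it. It therefore suffices to prove

$$\nu(\mathcal F)\le\mathbb P(Z_S\in\mathcal F_S)=\mathbb E\big[2^{-|S|}|\mathcal F_S|\big]\qquad\text{for all }\mathcal F.\tag{A.2}$$

*Step 1: reduction to decreasing families.* Shift $\mathcal F$ at coordinate $t$ as follows. For each member with $z_t=1$, change $z_t$ to 0 unless the resulting point is already in $\mathcal F$. Since $\pi_t\le1/2$, this does not decrease $\nu(\mathcal F)$.

The shift does not increase any $|\mathcal F_s|$. If $t\notin s$, the projection is unchanged. If $t\in s$, fix the coordinates in $s\setminus\{t\}$. The shifted family has a point with these coordinates only if the original does. If the shifted family has such a point with $z_t=1$, then both that point and its lower neighbor were in the original family, which therefore showed both values of $z_t$.

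Every shift that changes the family reduces its total number of ones. Repeated shifts thus end in a decreasing family, meaning one closed under changing ones to zeros. It is enough to prove (A.2) for such families.

*Step 2: decreasing families.* This step follows the argument in Park and Talagrand (2026), with parameters that vary by coordinate. Let $\chi_t(z)=(z_t-\pi_t)/\sqrt{\pi_t(1-\pi_t)}$. Expand the indicator of $\mathcal F$ as

$$f(z)=\sum_A\hat f_A\prod_{t\in A}\chi_t(z).$$

The products are orthonormal under $\nu$, so $\hat f_\emptyset=\sum_A\hat f_A^2=\nu(\mathcal F)$. Regard $f$ as a multilinear polynomial on $\mathbb R^T$, and evaluate it at the random point

$$\xi_t=\begin{cases}1&t\in S,\ Z_t=1,\\2\pi_t-1&t\in S,\ Z_t=0,\\\pi_t&t\notin S.\end{cases}$$

Given $S$, the variables $\chi_t(\xi)$ are zero off $S$. On $S$ they are independent and uniform on $\{\pm q_t^{-1/2}\}$. By (A.1),

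$$\mathbb Ef(\xi)=\nu(\mathcal F),\qquad\mathbb Ef(\xi)^2=\sum_A\hat f_A^2\,\mathbb P(A\subseteq S)\prod_{t\in A}q_t^{-1}\le\nu(\mathcal F).$$

The Cauchy–Schwarz inequality gives $\mathbb P(f(\xi)\ne0)\ge\nu(\mathcal F)$.

Suppose $Z_S\notin\mathcal F_S$. Because $\mathcal F$ is decreasing, none of its members equals one at every coordinate in $\{t\in S:Z_t=1\}$. So $f$ vanishes at all vertices of the face on which those coordinates equal one. By multilinearity it vanishes on the affine span of that face, which contains $\xi$. Hence $f(\xi)\ne0$ implies $Z_S\in\mathcal F_S$, and (A.2) follows. ∎

### A.3 A Lemma on Low-Dimensional Differences

Write $\|x\|=T^{-1}\sum_t|x_t|$.

**Lemma A.1.** Let $S$ have law $P$. Let $\Delta$ be a random vector in $[-1,1]^T$ that lies in a fixed subspace of dimension at most $J$. Suppose that, for some $\eta\in[0,1]$ and all $A\subseteq[T]$ and $x\in\mathbb R^T$,

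$$\mathbb P\big(A\subseteq S,\ \langle x_A,\Delta_A\rangle\ge|x_A|^2\big)\le\max\{\eta,\ e^{3-|x_A|^2}\}.\tag{A.3}$$

Then there is a constant $K_J$, depending only on $J$, such that for every event $E$,

$$\mathbb E[\|\Delta\|\mathbf 1_E]\le K_J\Big(\sqrt{\rho^{(\eta)}(P)}+\sqrt{\mathbb P(E)/T}\Big).$$

*Proof. Step 1: a systematic difference produces a spread subpopulation.* Let $V$ have probability $v>0$, and let $x\in[-1,1]^T$ satisfy $x_t\Delta_t\ge x_t^2$ on $V$ for all $t$. We claim that

$$\frac{|x|^2}T\le\Big(4+\log\frac1v\Big)\Big(\frac{2e\rho^{(\eta)}}v+\frac1T\Big).\tag{A.4}$$

If $v\le\eta$, this follows from $\rho^{(\eta)}\ge\eta$. Otherwise put $\beta=1/(4+\log(1/v))$. Among the sets $A$ with $\mathbb P(V,A\subseteq S)>\eta$, which include the empty set, choose $A_*$ to maximize

$$\mathbb P(V,\ A\subseteq S)\,e^{\beta|x_A|^2}.$$

Let $V_*=V\cap\{A_*\subseteq S\}$ and $v_*=\mathbb P(V_*)$. Comparing with the empty set and using (A.3),

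$$v\le v_*e^{\beta|x_{A_*}|^2}\le e^{3-(1-\beta)|x_{A_*}|^2}.$$

Since $1-\beta=\beta(3+\log(1/v))$, this gives $\beta|x_{A_*}|^2\le1$, and hence $v_*\ge v/e$.

For $A$ disjoint from $A_*$, maximality gives

$$\mathbb P(V_*,\ A\subseteq S)\le\max\{\eta,\ v_*e^{-\beta|x_A|^2}\}.$$

Adding dates from $A_*$ does not change the left side. So $V_*$ satisfies (6) with $k_t=1-e^{-\beta x_t^2}\ge\beta x_t^2/2$ off $A_*$ and $k_t=0$ on $A_*$. Therefore

$$\rho^{(\eta)}\ge\frac ve\cdot\frac{\beta|x|^2-1}{2T},$$

which is (A.4).

*Step 2: finding a systematic difference.* We may take $J\ge1$ to be the exact dimension. By Auerbach's lemma, the subspace has a basis $y^1,\dots,y^J$ with $\|y^i\|=1$, in which every vector $y$ has coefficients of absolute value at most $\|y\|$. Put $\Gamma_t=\sum_i|y_t^i|$. Then $\bar\Gamma=J$, and $|y_t|\le\|y\|\Gamma_t$ for every $y$ in the subspace.

By the usual volume bound, the unit sphere of the subspace has a $1/(2J)$-net of size at most $K=(1+4J)^J$. Suppose $\mathbb P(\|\Delta\|\ge s)\ge p$, where $s,p>0$. Then for some net point $y$, the event

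$$V=\Big\{\|\Delta\|\ge s,\ \ \big\|\Delta/\|\Delta\|-y\big\|\le\tfrac1{2J}\Big\}$$

has probability at least $p/K$. Define

$$x_t=s\,\operatorname{sign}(y_t)\Big(|y_t|-\frac{\Gamma_t}{2J}\Big)_+.$$

On $V$ we have $\operatorname{sign}(y_t)\Delta_t\ge|x_t|$ whenever $x_t\neq0$. Thus $x\in[-1,1]^T$ and Step 1 applies. Moreover $\|x\|\ge s/2$, so $|x|^2/T\ge s^2/4$. The right side of (A.4) decreases in $v$, and hence

$$s^2\le4\Big(4+\log\frac Kp\Big)\Big(\frac{2eK\rho^{(\eta)}}p+\frac1T\Big).\tag{A.5}$$

*Step 3: integration.* Let $Q(p)=\sup\{s:\mathbb P(\|\Delta\|\ge s)\ge p\}$ be the decreasing rearrangement of $\|\Delta\|$. By (A.5), for a constant $K'$ depending only on $J$,

$$Q(p)\le K'\sqrt{\log(e/p)}\Big(\sqrt{\rho^{(\eta)}/p}+T^{-1/2}\Big).$$

Now $\mathbb E[\|\Delta\|\mathbf 1_E]\le\int_0^{\mathbb P(E)}Q(p)\,dp$. The integral $\int_0^1\sqrt{\log(e/p)/p}\,dp$ is finite, and the Cauchy–Schwarz inequality gives $\int_0^u\sqrt{\log(e/p)}\,dp\le\sqrt{2u}$. The lemma follows. ∎

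### A.4 Proof of Theorem 1

By (2), it suffices to treat one cell.

*(a)* Take two completions, $Y^*=H+\varepsilon$ and $Y'=H'+\varepsilon'$. Construct them on one probability space by drawing the observed data once and then drawing each completion from its conditional law. They share $S$, and $Y_t^*=Y_t'$ for $t\in S$.

Put $M=2B+4\sigma$, $\Delta=(H'-H)/M$ and $X=\varepsilon-\varepsilon'$. The vector $\Delta$ lies in $[-1,1]^T$ and in a subspace of dimension at most $2r$. By (F1), $X$ is $2\sigma$-sub-Gaussian. Since $M\Delta_t=X_t$ for $t\in S$, (F2) gives

$$\mathbb P\big(A\subseteq S,\ \langle x_A,\Delta_A\rangle\ge|x_A|^2\big)\le e^{-M^2|x_A|^2/(8\sigma^2)}\le e^{-|x_A|^2}.$$

So Lemma A.1 applies with $\eta=0$.

Let $E=\{S\ne[T]\}$. Off $E$ the two outcome vectors coincide. On $E$ we have $|\bar Y'-\bar Y^*|\le M\|\Delta\|+|\bar X|$. Since $\mathbb E\bar X^2\le4\sigma^2/T$,

$$\mathbb E|\bar Y'-\bar Y^*|\le MK_{2r}\sqrt\rho+(MK_{2r}+2\sigma)\sqrt{\mathbb P(E)/T}.$$

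By (4), $\mathbb P(E)/T\le\rho$. This proves (a) and Remark 1.

*(b)* Let $V$ be $k$-spread with mass $v>0$, generated from $S$ and independent randomization. Put $\theta=k/2$. Apply Lemma 2 to the law of $S$ given $V$, and let $\psi(S)=\mathbb E[Z'\mid S]$ in the resulting coupling. For $t\in S$ we have $\psi_t(S)=\mathbb E[Z_t\mid S]=0$. By Jensen's inequality and (F3), $\psi(S)-\theta$ is 1-sub-Gaussian given $V$. Hence $\mathbf 1_V(\psi(S)-\theta)$ is 1-sub-Gaussian.

For $|\zeta|\le\delta$, define

$$H'=H+\zeta\mathbf 1_V\theta,\qquad\varepsilon'=\varepsilon+\zeta\mathbf 1_V(\psi(S)-\theta).$$

The slack condition and (F1) show that this pair satisfies Assumption 3. Its sum is $Y^*+\zeta\mathbf 1_V\psi(S)$, which equals $Y^*$ on $S$. It is therefore a completion, with mean $\mu+\zeta v\bar k/2$. Taking $\zeta=\pm\delta$, and then the supremum over $(V,k)$, gives $W_c\ge\delta\rho$. ∎

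### A.5 Proof of Theorem 2

Choose a $k$-spread $V$ with mass $v>0$, and a vector $\theta$ with $|\theta_t|\le k_t/2$, such that $\mu'-\mu=\gamma v\bar\theta$. This is possible because $|\mu'-\mu|<\gamma\rho/2$. Generate $V$ from $S$ and independent randomization.

Let $F$ be the distribution function of $\varepsilon_1$. Represent the shocks as

$$\varepsilon_t=F^{-1}(1/2+Z_tR_t),$$

where the $Z_t$ are uniform signs and the $R_t$ are uniform on $(0,1/2)$. All of these are independent of each other and of $(H,S,\mathbf 1_V)$. The two quantities $\mathbb EF^{-1}(1/2\pm R_t)$ have sum zero and difference $2\gamma$, so they equal $\pm\gamma$.

On $V$, draw $Z'$ given $(S,Z)$ according to Lemma 2, applied to the law of $S$ given $V$. Off $V$, set $Z'=Z$. Define

$$H_t'=H_t+\gamma\theta_t\mathbf 1_V,\qquad\varepsilon_t'=F^{-1}(1/2+Z_t'R_t)-\gamma\theta_t\mathbf 1_V.$$

Since $Z'=Z$ on $S$, the observed outcomes are unchanged.

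The pair $(Z',\mathbf 1_V)$ is independent of $(H,R)$. Given $\mathbf 1_V$, the coordinates of $Z'$ are independent with means $\theta_t\mathbf 1_V$. Conditional on the type $(H,\mathbf 1_V)$, the $\varepsilon_t'$ are therefore independent and centered, each in an interval of length $2\sigma$. By (F3), $\varepsilon'$ is $\sigma$-sub-Gaussian.

Finally, $H'$ uses at most one additional factor, and $|H_t'|\le B$ because $\gamma\le\sigma$ and $|\theta_t|\le1/2$. The new mean is $\mu+\gamma v\bar\theta=\mu'$. ∎

### A.6 Proof of Theorem 3

The event $\{\kappa(U)\ge y\}$ is spread with $k_t\equiv y$. Hence $\rho_T\ge\rho_\infty$.

For the converse, suppose $\limsup\rho_T>0$. Along a subsequence, choose $k^T$-spread events $V_T$ with $\mathbb P(V_T)\to v$ and $\bar k^T\to k_*$, where $vk_*=\limsup\rho_T$. Fix $y\in(0,k_*)$ and a finite nonempty $A\subset\mathbb Z$. Write $p_A(U)=\mathbb P(A\subseteq\mathbf S\mid U)$.

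Consider the averages of $k^T$ over the translates $A+t\subseteq[T]$. They lie in $[0,1]$, and their mean tends to $k_*$. So a fraction of them bounded away from zero is at least $y$. Keep the best residue class of $t$ modulo $\operatorname{diam}(A)+1$. For large $T$, this leaves at least $c_0T$ pairwise disjoint translates, for some $c_0>0$. By the arithmetic–geometric mean inequality, each satisfies

$$\prod_{s\in A+t}(1-k_s^T)\le(1-y)^{|A|}.$$

Let $N_T$ be the fraction of these translates that are contained in $\mathbf S$. Its conditional mean is $p_A(U)$. Weak mixing gives

$$\operatorname{Var}(N_T\mid U)\le\frac1{c_0T}\sum_{|t|\le T}\big|\operatorname{Cov}(\mathbf 1\{A\subseteq\mathbf S\},\mathbf 1\{A+t\subseteq\mathbf S\}\mid U)\big|\to0.$$

By dominated convergence, $N_T-p_A(U)\to0$ in $L^2$.

For a fixed integer $m$, expand $N_T^m$ and apply (3) to unions of $m$ distinct translates. Terms with a repeated translate contribute $O(1/T)$. Therefore

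$$\limsup_T\mathbb E[p_A(U)^m\mathbf 1_{V_T}]=\limsup_T\mathbb E[N_T^m\mathbf 1_{V_T}]\le(1-y)^{m|A|}.$$

Apply Markov's inequality and let $m\to\infty$. For every $\epsilon>0$, we obtain

$$\mathbb P\big(V_T,\ p_A(U)>(1-y)^{|A|}+\epsilon\big)\to0.$$

The event $\{\kappa(U)<y\}$ is the countable union of the events $\{p_A(U)>(1-y)^{|A|}+\epsilon\}$ over finite $A$ and rational $\epsilon>0$. Approximating it by finite unions gives $\mathbb P(V_T,\kappa(U)<y)\to0$. Thus $vy\le y\,\mathbb P(\kappa(U)\ge y)\le\rho_\infty$. Letting $y\uparrow k_*$ completes the proof. ∎

### A.7 Proof of Theorem 4

*(a)* Couple two completions as in Appendix A.4, with the same $M$ and $X$. Write $H_t'-H_t=b+y_t$, where $y$ is nonrandom with $\bar y=0$. Then $|b|\le2B$, and the two means differ by $\mathbb Eb$.

On $\{S=[T]\}$ we have $\langle y,X\rangle=|y|^2$. By (F2), $|y|^2\le8\sigma^2\log(1/p_0)$.

Fix $s>0$ such that $V=\{b\ge s\}$ has probability $v>0$. For nonempty $A$, on $V\cap\{A\subseteq S\}$,

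$$|A|^{-1/2}\sum_{t\in A}X_t\ge s\sqrt{|A|}-|y|.$$

Use (F2) and the inequality $(s\sqrt{|A|}-|y|)_+^2\ge s^2|A|/2-|y|^2$. With $\Omega=\log(e/(p_0v))\ge1$, they give

$$\mathbb P(A\subseteq S\mid V)\le\min\{1,\ e^{\Omega-s^2|A|/M^2}\}\le e^{1-s^2|A|/(M^2\Omega)}.$$

So $k=s^2/(M^2\Omega)\le1$ is feasible for $\rho^\circ$, and

$$s^2\le M^2\rho^\circ\,\frac{\log(e/(p_0v))}v\le M^2\rho^\circ\log(e/p_0)\,\frac{\log(e/v)}v.$$

Integrating over quantiles as in Step 3 of Lemma A.1 bounds $\mathbb Eb_+$ by $CM\sqrt{\rho^\circ\log(e/p_0)}$. Exchanging the two completions gives the same bound for the negative part.

*(b)* Let $(V,k)$ be feasible for $\rho^\circ$, with mass $v>0$. We may assume $k>2/T$, since otherwise $vk-2/T\le0$. Choose $A_*$ to maximize $\mathbb P(A\subseteq S\mid V)e^{k|A|/2}$. Then

$$1\le\mathbb P(A_*\subseteq S\mid V)\,e^{k|A_*|/2}\le e^{1-k|A_*|/2}.$$

So $|A_*|\le2/k$, and $V_*=V\cap\{A_*\subseteq S\}$ has mass $v_*\ge v/e$. By maximality and $e^{-k/2}\le1-k/4$, the event $V_*$ is spread with rates $k/4$ off $A_*$ and zero on $A_*$.

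Put $\theta_t=(k/8)\mathbf 1\{t\notin A_*\}$, and construct $\psi$ for $V_*$ as in Appendix A.4. For $\zeta=\pm\delta/2$, define

$$H_t'=H_t+\frac{\zeta k}8\big(\mathbf 1_{V_*}-v_*\mathbf 1\{t\in A_*\}\big),$$

$$\varepsilon_t'=\varepsilon_t+\zeta\mathbf 1_{V_*}(\psi_t(S)-\theta_t)-\frac{\zeta k}8(\mathbf 1_{V_*}-v_*)\mathbf 1\{t\in A_*\}.$$

The component $H'$ has the two-way form and is bounded by $B$. The first addition to $\varepsilon$ is $|\zeta|$-sub-Gaussian, as before. So is the second, by Hoeffding's lemma and $k\sqrt{|A_*|}/8\le1$. By (F1), $\varepsilon'$ is $\sigma$-sub-Gaussian.

The new outcome is $Y^*+\zeta\mathbf 1_{V_*}\psi(S)$, so this is a completion. The two choices of $\zeta$ give means that differ by

$$\delta v_*\frac k8\Big(1-\frac{|A_*|}T\Big)\ge\frac\delta{8e}\Big(vk-\frac2T\Big).$$

Taking the supremum over $(V,k)$ completes the proof. ∎

### A.8 Proof of Theorem 5

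*Coverage.* We show that three events each have probability at least $1-\alpha$.

First, for a fixed set $I$ of size $m$, the vector $m^{-1/2}\sum_{i\in I}\varepsilon_i$ is $\sigma$-sub-Gaussian. By (F4), $|m^{-1}\sum_{i\in I}\varepsilon_i|^2$ exceeds the right side of (5) with probability at most $\alpha e^{-2m}(m/n)^m$. There are at most $(en/m)^m$ sets of size $m$. A union bound over all $I$ shows that the true matrix $H$ belongs to $\mathcal H$ with probability at least $1-\alpha$, whatever the $S_i$ are.

Second, $(\bar\varepsilon_1,\dots,\bar\varepsilon_n)$ is $(\sigma/\sqrt T)$-sub-Gaussian. Since $n\ge\log(1/\alpha)$, (F4) gives $\sum_i\bar\varepsilon_i^2\le8\sigma^2n/T$ with probability at least $1-\alpha$. On that event, the Cauchy–Schwarz inequality gives

$$\Big|\hat\mu(H)-\frac1n\sum_i\bar Y_i^*\Big|\le3\sigma\sqrt{\hat u/T}.$$

Third, $\bar Y_i^*-\mu$ is $(B+\sigma)$-sub-Gaussian. Its sample mean is therefore at most $(B+\sigma)\sqrt{2\log(2/\alpha)/n}$ in absolute value with probability at least $1-\alpha$.

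On the intersection of these events, $\mu\in CI$.

*Length.* Fix the sample and $h,h'\in\mathcal H$. Draw $i$ uniformly from $[n]$, and put $S=S_i$ and $\Delta=(h_i'-h_i)/M$, where $M=2B+4\sigma$. Given $A$ and $x$, let $I$ be the set of units in the event in (A.3). If $|I|>N$, then (5) and the triangle inequality give

$$M|x_A|\le\Big|\frac1{|I|}\sum_{i\in I}(h_i'-h_i)_A\Big|\le4\sigma\sqrt{3+\log(n/|I|)}.$$

Hence $|I|/n\le e^{3-|x_A|^2}$. So (A.3) holds with $\eta=N/n$. Lemma A.1 with $E=\{S\neq[T]\}$ yields

$$|\hat\mu(h')-\hat\mu(h)|\le MK_{2r}\Big(\sqrt{\rho^{(\eta)}(\hat P)}+\sqrt{\hat u/T}\Big).$$

By (4), $\hat u/T\le\rho^{(\eta)}(\hat P)$. Also $\log(2/\alpha)/n\le\eta\le\rho^{(\eta)}(\hat P)$. These two inequalities bound the remaining term and $R_n$, which proves the length bound.

*Limit.* Almost surely $\hat P\to P$. Choose maximizers $(\varphi_n,k_n)$ for $\rho^{(N/n)}(\hat P)$. They lie in a fixed finite-dimensional cube. The objective and the constraints (6) are continuous in $(\varphi,k,P,\eta)$, so every limit point satisfies (3) under $P$. Hence $\limsup_n\rho^{(N/n)}(\hat P)\le\rho(P)$. ∎
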